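\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\probability}{\mathbb{P}}
\newcommand{\clip}[1]{\left[#1\right]_{\vee\lambda}}

\title{A short proof of \(L^p\) consistency for clipped instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping the small singular values of the cross-moment matrix gives the
instrumental variables (IV) estimator moments of every order.
Kuang and Lin bound these moments by a three-region layer cake integral.
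We give a short, self-contained proof of their theorem from one observation:
the population matrix needs no clipping, so clipping can at most double the
sampling error.
The proof yields a stronger bound, without the additive regularization term,
the middle-region term, or the auxiliary H\"older parameter.
An example shows that the independence hypothesis has to be understood as
mutual independence, as it is in the original proof.
\end{abstract}

\section{Introduction}
A dynamics model fitted to a time series has measurement noise on both sides of
its regression equation.
Instrumental variables remove the resulting bias, at the price of inverting a
random matrix that may be nearly singular.
A high-probability analysis can set that event aside \citep{xia2024}.
A risk bound has to pay for it, which is usually arranged by truncating the
estimator, as in least squares approximation \citep{cohen2013} and nonparametric
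IV regression \citep{asin2016}.

\citet{kuang2026} synthesize instruments from the time series itself and raise
the singular values of the matrix to a floor \(\lambda\).
Their main result, Theorem~10, bounds the \(L^q\) error of this estimator under
abstract conditions on the data.
Its proof, which builds on \citet{kuang2024} and is the only one we know of,
treats clipping as a perturbation of size \(\lambda\).
It then divides the moments of the inverse into a head, a body, and a tail.
The body takes a layer cake representation, a convexity estimate, and a Gaussian
integral.

We charge the clipping to the sampling error instead.
The estimation error then becomes a single product, and two crude bounds on the
inverse suffice to control it.

\subsection*{Contributions}
We prove Theorem~\ref{thm:main}, from which the theorem of Kuang and Lin
(Corollary~\ref{cor:KL}) follows by inspection.
The argument consists of a deterministic lemma, a Chernoff bound that we prove
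from scratch, and one application of Cauchy--Schwarz.

\subsection*{Outline}
The hypotheses are in \S\ref{sec:problem}, and the results and the reasons
behind them are in \S\ref{sec:design}.
The example in \S\ref{sec:example} settles how the independence hypothesis is to
be read.
Appendices~\ref{app:sum}--\ref{app:cor} complete the proofs.

\section{Notation and conventions}
Vectors carry the Euclidean norm and matrices the operator norm, both written
\(\|\cdot\|\).
For a random matrix \(T\), put
\[
  \|T\|_q = (\expect\|T\|^q)^{1/q},
  \qquad
  \|T\|_{\psi_2} = \inf\{t>0 : \expect\exp(\|T\|^2/t^2)\le 2\}.
\]
The maximum of \(a\) and \(b\) is \(a\vee b\), and \(\exp(-t/0)=0\) for \(t>0\).
Each occurrence of \(C\) is a constant determined by the dimensions
\(\mathsf d_x\) and \(\mathsf d_y\) alone.

\section{Problem statement}
\label{sec:problem}
A fixed parameter \(\theta^\star\in\mathbb R^{\mathsf d_x\times\mathsf d_y}\)
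links two latent matrices through
\begin{equation}
  \label{eq:model}
  Y^\star = X^\star\theta^\star .
\end{equation}
We observe noisy versions \(X\in\mathbb R^{n\times\mathsf d_x}\) and
\(Y\in\mathbb R^{n\times\mathsf d_y}\), together with instruments
\(Z\in\mathbb R^{n\times\mathsf d_x}\).
The rows of these matrices, written as column vectors, are
\(x_i^\star, y_i^\star, x_i, y_i, z_i\).

\begin{problem}
Under the following assumptions, bound \(\|\hat\theta-\theta^\star\|_q\) at
finite \(n\), where \(\hat\theta\) is the clipped IV estimator of
Definition~\ref{def:clip}.
\end{problem}

\begin{assum}[Data bounds]
\label{as:data}
There are finite constants such that, for every \(i\),
\begin{align*}
  \|\expect[z_i(y_i-y_i^\star)^\intercal]\| &\le \bar\nu_{zy},
  &
  \|z_iy_i^\intercal-\expect z_iy_i^\intercal\|_{\psi_2} &\le \tilde\nu_{zy},
  \\
  \|\expect[z_i(x_i-x_i^\star)^\intercal]\| &\le \bar\nu_{zx},
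  &
  \|z_ix_i^\intercal-\expect z_ix_i^\intercal\|_{\psi_2} &\le \tilde\nu_{zx}.
\end{align*}
\end{assum}

\begin{assum}[Local dependence]
\label{as:indep}
For some integer \(N\ge1\), any triples \((x_i,y_i,z_i)\) whose indices are at
least \(N\) apart from one another are mutually independent.
\end{assum}

\begin{assum}[Persistence of excitation]
\label{as:pe}
\(\sigma_{\min}(\expect Z^\intercal X)\ge\sigma^2>0\).
\end{assum}

These are hypotheses (a)--(c) of \citet[Theorem~10]{kuang2026}.
Their (b) is worded for two indices at a time, but their Appendix~C.1 uses it in
the mutual form above, and \S\ref{sec:example} shows that the theorem would be
false with only pairwise independence.
We abbreviate
\[
  \bar\nu = \bar\nu_{zy}+\|\theta^\star\|\bar\nu_{zx},
  \qquad
  \tilde\nu = \tilde\nu_{zy}+\|\theta^\star\|\tilde\nu_{zx},
  \qquad
  K=\sqrt{nN}\,\tilde\nu_{zx}.
\]

\section{Design of the proof}
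\label{sec:design}
We begin with the estimator.

\begin{definition}[Clipped IV estimator; \citealp{kuang2026}]
\label{def:clip}
For \(\lambda>0\) and a square matrix with singular value decomposition
\(A=\sum_j s_ju_jv_j^\intercal\), let
\(\clip{A}=\sum_j(s_j\vee\lambda)u_jv_j^\intercal\).
Any measurable choice of decomposition will do.
The estimator is
\[
  \hat\theta=\left(\clip{Z^\intercal X}\right)^{-1}Z^\intercal Y .
\]
\end{definition}

The bound to be recovered involves the following function of \(r\ge1\) and
\(0<a<b\), where \(c_0,c_1>0\) are absolute constants that the original leaves
unspecified:
\[
  \gamma(r;a,b,K)
  =\underbrace{\frac2b}_{\text{head}}
  +\underbrace{c_0\frac{r^{1/r}K^{1/r}}{b^{2(1+1/r)}}
     \exp\left(c_0K^2\frac{(r+1)^2\log^2(a/b)}{r(b-a)^2}\right)}_{\text{body}}
  +\underbrace{\frac1a\exp\left(-\frac{c_1b^2}{rK^2}\right)}_{\text{tail}} .
\]
It is evaluated at \(a=\lambda\) and \(b=\sigma^2-\lambda\), so its domain
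corresponds to \(0<\lambda<\sigma^2/2\).

\begin{corollary}[Theorem~10 of \citealp{kuang2026}]
\label{cor:KL}
Suppose that \eqref{eq:model} and Assumptions~\ref{as:data}--\ref{as:pe} hold,
with \(\theta^\star\ne0\).
Let \(0<\lambda<\sigma^2/2\), \(q\ge2\), \(\epsilon>0\), and
\(r=q(1+1/\epsilon)\).
Then, with \(c_1=1/128\) and any \(c_0\ge0\),
\[
  \frac{\|\hat\theta-\theta^\star\|_q}{\|\theta^\star\|}
  \le \gamma(q;\lambda,\sigma^2-\lambda,K)\,\lambda
  + C\sqrt r\,\gamma(r;\lambda,\sigma^2-\lambda,K)\,
    \frac{n\bar\nu+\sqrt{nN}\,\tilde\nu}{\|\theta^\star\|}.
\]
\end{corollary}

We obtain this from Theorem~\ref{thm:main}, whose shape is
\[
  \textsf{error}\lesssim
  (\textsf{typical gain}+\textsf{rare gain})\,(\textsf{bias}+\textsf{noise}).
\]
Three questions lead to its proof.

\paragraph{Why is there no price for clipping?}
Clipping moves a matrix to a nearest point of the set
\(\{\sigma_{\min}\ge\lambda\}\).
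The population matrix already belongs to this set, so the move is no longer than
the sampling error.

\begin{lemma}[Clipping]
\label{lem:clip}
Let \(A,\bar A\) be square matrices with
\(\sigma_{\min}(\bar A)\ge\sigma^2\ge\lambda>0\).
Put \(S=\clip A\) and \(W=\|A-\bar A\|\). Then
\[
  \|S-\bar A\|\le2W
  \qquad\text{and}\qquad
  \|S^{-1}\|\le\frac2{\sigma^2}+\frac1\lambda\mathbf 1_{W>\sigma^2/2}.
\]
\end{lemma}
\begin{proof}
Every unit vector \(v\) has \(\|Av\|\ge\|\bar Av\|-W\), so
\(s=\sigma_{\min}(A)\ge\sigma^2-W\).
Hence \(\|S-A\|=0\vee(\lambda-s)\le W\), which gives the first claim.
Also, \(\|S^{-1}\|=1/(s\vee\lambda)\) is always at most \(1/\lambda\), and is at
most \(2/\sigma^2\) when \(W\le\sigma^2/2\).
\end{proof}

\paragraph{Why only two regions?}
The head of the original integral ends at \(W=\lambda\), leaving the long
interval \(\lambda<W<\sigma^2-\lambda\) to the body.
But the inverse remains of order \(1/\sigma^2\) up to \(W=\sigma^2/2\), and by
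then the deviation probability already has the exponent of the tail, up to an
absolute factor.
Cutting at this halfway point is a standard device in least squares; see, for
instance, \citet[proof of Theorem~2]{cohen2013}.

\paragraph{Why \(\sqrt{nN}\)?}
What remains is to supply one moment and one tail probability for sums of
locally dependent matrices.
Such a sum consists of \(N\) sums of about \(n/N\) independent terms, so its
scale is \(N\sqrt{n/N}\).

\begin{proposition}[Locally dependent sums]
\label{prop:sum}
Let \(\xi_1,\dots,\xi_n\) be centered random matrices with
\(\|\xi_i\|_{\psi_2}\le\nu\), mutually independent within each residue class of
indices modulo \(N\).
Put \(T=\sum_i\xi_i\) and \(L=\sqrt{nN}\,\nu\).
There is an \(M\ge1\), depending only on the size of the matrices, such that for
all \(t>0\) and \(p\ge1\),
\[
  \probability(\|T\|>t)\le M\exp\left(-\frac{t^2}{16L^2}\right),
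  \qquad
  \|T\|_p\le 2M^{1/p}\sqrt p\,L .
\]
\end{proposition}
\begin{proof}
Both inequalities are read off a bound on \(\expect e^{s\|T\|}\); see
Appendix~\ref{app:sum}.
\end{proof}

Together, the lemma and the proposition give the main result, proved in
Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:model} and Assumptions~\ref{as:data}--\ref{as:pe} hold.
For every \(0<\lambda\le\sigma^2\) and \(q\ge1\),
\[
  \|\hat\theta-\theta^\star\|_q
  \le C\left[\frac1{\sigma^2}
     +\frac1\lambda\exp\left(-\frac{\sigma^4}{128\,qK^2}\right)\right]
  \left(n\bar\nu+\sqrt{qnN}\,\tilde\nu\right).
\]
\end{theorem}

\section{Theoretical example}
\label{sec:example}
This section is not needed for the proof.
It uses the classical parity construction to show that
Corollary~\ref{cor:KL} fails, whatever the constants, if
Assumption~\ref{as:indep} is imposed only on pairs.

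Take independent uniform signs \(\eta_1,\dots,\eta_m\), with \(m\ge2\).
Let \(w_1,\dots,w_n\) be their products over the \(n=2^m-1\) nonempty subsets of
\(\{1,\dots,m\}\).
These are pairwise independent uniform signs.
In dimension one, set
\[
  x_i=1-w_i,\qquad z_i=y_i=x_i^\star=y_i^\star=\theta^\star=1,
  \qquad N=\lambda=1 .
\]
Assumptions~\ref{as:data} and \ref{as:pe} hold with \(\sigma^2=n\),
\(\bar\nu=\tilde\nu_{zy}=0\), and \(\tilde\nu_{zx}=(\log 2)^{-1/2}\).
For fixed \(r\) we have \(\gamma(r;1,n-1,K)=O(1/n)\), so the right side of
Corollary~\ref{cor:KL} is \(O(n^{-1/2})\).
However, all the \(\eta_j\) equal \(1\) with probability \(1/(n+1)\).
On that event \(Z^\intercal X=0\) and \(|\hat\theta|=n\).
For every \(q\ge2\), therefore,
\[
  \|\hat\theta-\theta^\star\|_q\ge(n-1)(n+1)^{-1/q}\longrightarrow\infty .
\]
The distinction does no harm in system identification, where well-separated rows
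are functions of disjoint windows of independent noise.

\section{Novelty}
The estimator, the hypotheses, and the plan of separating the inverse from the
residual by H\"older's inequality are due to \citet{kuang2026}.
The halfway cut is standard, as is the principle that projection at most doubles
an error.
Proposition~\ref{prop:sum} is also classical.
Splitting a dependent sum into independent classes goes back to
\citet{hoeffding1963}, was developed by \citet{janson2004}, and is used by Kuang
and Lin.
The scalar estimate and the reduction to finitely many directions follow
\citet[\S2.5 and \S4.4]{vershynin2018}.

Our contribution is to apply the projection principle and the halfway cut to
this estimator.
Lemma~\ref{lem:clip} takes the place of the three-way integral, the perturbation
lemma, and the lemma on moments of the inverse in the original proof.

\section{Significance}
The shorter proof also says more about tuning.
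The bound in Corollary~\ref{cor:KL} is never smaller than \(2\lambda/\sigma^2\),
so it certifies consistency only when \(\lambda/\sigma^2\to0\).
Theorem~\ref{thm:main} gives
\[
  \|\hat\theta-\theta^\star\|_q
  \le C\,\frac{n\bar\nu+\sqrt{qnN}\,\tilde\nu}{\sigma^2}
  \qquad\text{whenever}\qquad
  \exp\left(-\frac{\sigma^4}{128\,qK^2}\right)\le\frac\lambda{\sigma^2}\le1 .
\]
When \(\sigma^2\) is proportional to \(n\), the rate
\(\bar\nu+\tilde\nu\sqrt{qN/n}\) thus holds uniformly over this range, up to and
including the excitation level itself.

\appendix

\section{Proof of Proposition~\ref{prop:sum}}
\label{app:sum}
If \(\nu=0\), then \(T=0\). Otherwise, rescale so that \(\nu=1\).
Fix unit vectors \(u,v\).
The scalars \(\zeta_i=u^\intercal\xi_iv\) are centered and satisfy
\(\expect e^{\zeta_i^2}\le2\).
For \(0\le s\le1\), the inequality \(e^x\le x+e^{x^2}\) and Jensen's inequality
give \(\expect e^{s\zeta_i}\le\expect e^{s^2\zeta_i^2}\le2^{s^2}\).
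For \(s\ge1\), the inequality \(s\zeta_i\le s^2/4+\zeta_i^2\) gives
\(\expect e^{s\zeta_i}\le2e^{s^2/4}\).
In both cases \(\expect e^{s\zeta_i}\le e^{s^2}\).
By H\"older's inequality across the \(N\) residue classes and independence
within each,
\[
  \expect e^{s\,u^\intercal Tv}
  \le\prod_{k=1}^N\Bigg(\prod_{i\equiv k\ (\mathrm{mod}\ N)}
      \expect e^{Ns\zeta_i}\Bigg)^{1/N}
  \le e^{nNs^2}=e^{s^2L^2}
  \qquad(s\ge0).
\]
As \(u,v\) range over unit vectors, the open sets \(\{Q:u^\intercal Qv>1/2\}\)
cover the compact set of matrices \(\{\|Q\|=1\}\).
A finite subcover provides pairs \((u_j,v_j)_{j=1}^M\) with
\(\|Q\|\le2\max_ju_j^\intercal Qv_j\) for every \(Q\).
Consequently,
\begin{equation}
  \label{eq:mgf}
  \expect e^{s\|T\|}
  \le\sum_{j=1}^M\expect e^{2s\,u_j^\intercal Tv_j}
  \le Me^{4s^2L^2}.
\end{equation}
Markov's inequality with \(s=t/(8L^2)\) gives the tail bound.
For the moment bound, use \(x^p\le e^{px-p}\) for \(x\ge0\), followed by
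\eqref{eq:mgf} with \(s=\sqrt p/(2L)\):
\[
  \expect\left(\frac{\|T\|}{2\sqrt p\,L}\right)^p
  \le e^{-p}\expect e^{s\|T\|}\le M. \tag*{\(\square\)}
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Write \(A=Z^\intercal X\) and \(B=Z^\intercal Y\), with means \(\bar A\) and
\(\bar B\).
Let \(S=\clip A\) and \(W=\|A-\bar A\|\).
Then \(\hat\theta-\theta^\star=S^{-1}R\), where
\[
  R=B-S\theta^\star
   =(\bar B-\bar A\theta^\star)+(B-\bar B)-(S-\bar A)\theta^\star .
\]
By \eqref{eq:model}, the first term equals
\(\expect[Z^\intercal(Y-Y^\star)]-\expect[Z^\intercal(X-X^\star)]\theta^\star\),
whose norm is at most \(n\bar\nu\).
By Assumptions~\ref{as:data} and \ref{as:indep}, Proposition~\ref{prop:sum}
applies to \(A-\bar A\) with \(\nu=\tilde\nu_{zx}\) and to \(B-\bar B\) with
\(\nu=\tilde\nu_{zy}\).
Combining it with the two inequalities of Lemma~\ref{lem:clip} gives
\begin{align*}
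  \|R\|_{2q}
  &\le n\bar\nu+\|B-\bar B\|_{2q}+2\|\theta^\star\|\,\|W\|_{2q}
   \le n\bar\nu+C\sqrt{qnN}\,\tilde\nu,
  \\
  \|S^{-1}\|_{2q}
  &\le\frac2{\sigma^2}+\frac1\lambda\probability(W>\sigma^2/2)^{1/(2q)}
   \le\frac2{\sigma^2}
     +\frac C\lambda\exp\left(-\frac{\sigma^4}{128\,qK^2}\right).
\end{align*}
The theorem follows from the Cauchy--Schwarz inequality
\(\|S^{-1}R\|_q\le\|S^{-1}\|_{2q}\|R\|_{2q}\). \qed

\section{Proof of Corollary~\ref{cor:KL}}
\label{app:cor}
Put \(b=\sigma^2-\lambda\).
Since \(0<b\le\sigma^2\), \(r\ge q\), and the body term is nonnegative,
\[
  \frac1{\sigma^2}+\frac1\lambda\exp\left(-\frac{\sigma^4}{128\,qK^2}\right)
  \le\frac2b+\frac1\lambda\exp\left(-\frac{b^2}{128\,rK^2}\right)
  \le\gamma(r;\lambda,b,K).
\]
Moreover,
\(n\bar\nu+\sqrt{qnN}\,\tilde\nu\le\sqrt r\,(n\bar\nu+\sqrt{nN}\,\tilde\nu)\).
After division by \(\|\theta^\star\|\), Theorem~\ref{thm:main} therefore bounds
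the relative error by the second term of the corollary alone, and the first term
is nonnegative. \qed

\end{document}
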